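# The Deterministic Communication Complexity of Lipschitzian Optimization on an Arbitrary Connected Network

Claude

*Autonomous unpublished manuscript*

Each of the $m$ nodes of a connected graph holds a function $[0,1]^p\to[-k,k]$ with Lipschitz constant $k$. One node must find the maximum of the sum of these functions to within $\varepsilon$, and every bit that crosses a link costs one unit. We allow deterministic protocols with arbitrary messages and interaction, but no signalling through timing. For $\varepsilon\le c_p\,mk/\sqrt{\log 2m}$, we show that the optimal worst-case cost is

$$\Big(\frac k\varepsilon\Big)^p\Bigg(\sum_v\Big(\sum_{r=0}^{m-1}\frac1{|B(v,r)|}\Big)^{1/(p+1)}\Bigg)^{p+1}$$

up to factors that depend only on $p$. Here $B(v,r)$ is the set of nodes within $r$ links of $v$. A nonadaptive protocol attains this order on every graph. The lower bound can exceed what two-party cut arguments give by a factor of order $\log m$.

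*Key Words:* Lipschitzian optimization; communication complexity; network topology; nonadaptive protocols.

## 1. INTRODUCTION

Each of $m$ people knows a number between 0 and 100, and one of them wants the average to within one unit. If everyone can speak to her directly, a few bits per person suffice. Now seat the people in a row, and let each speak only to the two neighbors. They can pass along a running total, but this takes about $\log m$ bits per person. If they shorten the total by rounding it, the errors pile up.

It is not clear that the row is really more expensive. Wherever we split it in two, one part can tell the other everything it needs in a few bits. Perhaps a longer conversation, going back and forth, could achieve this economy at all places at once. If it cannot, one would like to know what happens with two rows, a square, or any other seating plan.

We answer these questions for the problem of maximizing a sum of $m$ functions on $[0,1]^p$, each with Lipschitz constant $k$. Mesbahi and Papavassilopoulos (2000) studied this problem in the coordinated model, where one processor requests function values from $m$ memories. They found that the number of requests needed for accuracy $\varepsilon$ has order $m(mk/\varepsilon)^p$, and that nonadaptive requests achieve it. They asked what happens in more general configurations, with several processors.

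We place a processor and a function at every node of an arbitrary connected graph. We count bits, and we do not restrict the content of the messages. For deterministic protocols and sufficiently small $\varepsilon$, we determine the complexity up to a factor that depends only on $p$. It is governed by the rate at which balls grow in the graph. A square grid is as efficient as a star, while a ring loses a factor $\log m$. On irregular networks the loss depends on $p$, and our protocol samples different functions at different resolutions. On every network, adaptation and interaction save at most a constant factor.

Section 1.1 reviews earlier work. Section 2 describes the model and states the theorem, and Section 3 proves it.

### 1.1. *Related Works*

For a single Lipschitz function, the optimality of nonadaptive sampling is due to Sukharev (1992). The coding of such a function by successive differences goes back to Kolmogorov and Tikhomirov (1959). Tsitsiklis and Luo (1987) studied the bit complexity of convex optimization for two parties. Vempala *et al.* (2020) and Alistarh and Korhonen (2020) treat convex problems with a coordinator.

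Communication complexity on networks was studied by Tiwari (1987), Kowshik and Kumar (2012), Chattopadhyay *et al.* (2014), and Chattopadhyay and Rudra (2015). The last two papers treat general graphs by reduction to cuts or stars, and determine the randomized complexity of several functions up to polylogarithmic factors. Two-party cut bounds cannot solve our problem. The two sides of any cut need only $O((mk/\varepsilon)^p)$ bits, so assigning that many bits to each edge of a spanning tree satisfies all such bounds.

Logarithmic losses are known for sums of random inputs that must be resolved on the scale of their fluctuations. See Su and El Gamal (2010) for a restricted class of averaging protocols, and Braverman *et al.* (2024) for streams. The closest worst-case result is that of Wang (2024), following Ajtai *et al.* (2022): approximating $N$ parallel counts deterministically, in one pass of length $m\ge3N$, requires $\Omega(N\log m)$ bits of memory. This corresponds to one-way communication along a path, with all the counts required as output. Here the graph and the interaction are arbitrary, and the output is one number.

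Our proof borrows four ideas. The envelopes in Lemma 5 are analogues of the interval labels of Ajtai *et al.* and Wang. Cutting a graph at equally spaced distances from a root is a standard device (Klein *et al.*, 1993). Lemma 7 is a form of Burkholder's (1966) weak-type inequality for the square function. The entropy inequality at the end of the proof comes from priority encoding (Albanese *et al.*, 1996).

## 2. PRELIMINARIES AND THE MAIN RESULT

Let $G=(V,E)$ be a connected graph with $m\ge2$ nodes, known to all of them. Node $v$ holds a function $f_v$ in

$$F_k:=\{f:[0,1]^p\to[-k,k]\ :\ |f(x)-f(y)|\le k\|x-y\|_\infty\}.$$

A designated node $o$ must output $\max_x\sum_v f_v(x)$ with error at most $\varepsilon$.

A *protocol* gives each node a deterministic program. On the basis of its function and its history, the node sends a bit on an incident link, waits for and reads the next bit from a specified incident link, or halts. Links preserve order. On every input, all nodes must halt and all bits sent must be read. As in Kahn (1974), the messages do not depend on timing. Local computation is free.

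Let $\Delta_G(\varepsilon,k)$ be the least worst-case total number of bits sent by a correct protocol. A protocol is *nonadaptive* if the functions are accessed only through their values at points fixed in advance, and the routes, order and lengths of the messages are also fixed in advance. The corresponding minimum is $\Delta_G^{\rm nonadaptive}(\varepsilon,k)$.

Let $d$ be the graph distance and $B(v,r)=\{u:d(u,v)\le r\}$. Define

$$q:=\frac1{p+1},\qquad \gamma_v:=\sum_{r=0}^{m-1}\frac1{|B(v,r)|},\qquad Z:=\sum_{v\in V}\gamma_v^{\,q}.\tag{2.1}$$

Logarithms are to base 2. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $p$.

**THEOREM 1.** *For each $p\ge1$ there is $c_p>0$ such that, for every connected graph with $m\ge2$ nodes, every $k>0$, and*

$$0<\varepsilon\le c_p\,kZ/\max_v\gamma_v^{\,q},\tag{2.2}$$

*we have*

$$\Delta_G(\varepsilon,k)\asymp\Delta_G^{\rm nonadaptive}(\varepsilon,k)\asymp(k/\varepsilon)^pZ^{p+1}.$$

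Since $|B(v,r)|\ge r+1$ for $r<m$, we have $1\le\gamma_v\le\log 2m$. Hence $Z\ge m$, and (2.2) holds whenever $\varepsilon\le c_p\,mk/\sqrt{\log 2m}$.

### 2.1. *More Preliminaries*

A *scale* is one of the numbers $1,3,9,\dots$. For a scale $R\le m$ and an integer $t\ge0$, put

$$M_R(v):=\frac R{|B(v,R)|},\qquad \gamma_v(t):=\sum_{t\le j<m}\frac1{|B(v,j)|}.$$

Sums involving $M_R$ run over scales $R\le m$. Grouping the indices $j$ between consecutive scales gives

$$M_R(v)\le1,\qquad \gamma_v\le1+2\sum_RM_R(v),\qquad \sum_{R\ge3t}M_R(v)\le\tfrac32\gamma_v(t).\tag{2.3}$$

If $d(u,v)\le t$, then $B(u,j)\subseteq B(v,j+t)$, and so

$$\gamma_u\ge\gamma_v(t).\tag{2.4}$$

If $A\subseteq V$ has diameter at most $R$, then $A\subseteq B(v,R)$ for all $v\in A$, and so

$$\sum_{v\in A}M_R(v)\le R.\tag{2.5}$$

Both bounds use the following decomposition of the network. Start with $T=\{o\}$, and let $R$ run through the scales not exceeding $m$ in decreasing order. As long as some node is at distance $R$ from $T$, add to $T$ a shortest path from $T$ to that node.

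This produces paths $P_1,P_2,\dots$ whose lengths $\rho_1\ge\rho_2\ge\cdots$ are scales. The *foot* $x_i$ of $P_i$ is its endpoint in the earlier set $T$, and the other endpoint is its *tip*. Each node other than $o$ *belongs* to the path that added it. For a scale $r$, let $\nu(r)$ be the number of paths of length at least $r$, and let $T(r)$ be their union together with $o$. The construction has three properties.

* **(P1)** $\sum_i\rho_i=m-1$, and hence $\sum_r r\,\nu(r)\le\frac32m$, summed over scales.
* **(P2)** Every node is at distance less than $r$ from $T(r)$.
* **(P3)** Each $P_i$ is a shortest path. If $u\in P_j$ and $u'\in P_i$ with $i<j$, then $d(u,x_j)\le d(u,u')$.

Theorem 1 is the conjunction of two propositions, in both of which (2.2) is assumed with $c_p$ sufficiently small.

**PROPOSITION 2.** $\Delta_G^{\rm nonadaptive}(\varepsilon,k)\lesssim(k/\varepsilon)^pZ^{p+1}$.

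**PROPOSITION 3.** $\Delta_G(\varepsilon,k)\gtrsim(k/\varepsilon)^pZ^{p+1}$.

## 3. THE PROOF OF THE MAIN RESULT

We first relate the paths $P_i$ to $Z$. Parametrize each path by distance from its foot. Its *top segments* are the intervals $[3^t,3^{t+1}]$ with $t\ge0$ and $3^{t+1}\le\rho_i$. Such a segment has radius $3^t$. Cut every segment of radius $r\ge3$ into three *children* of radius $r/3$, and continue down to radius 1.

For a segment $I$ with center $c_I$ and radius $r_I$, let

$$O_I:=\{v:d(v,c_I)<r_I\},\qquad \lambda_I:=\min\{\gamma_v:d(v,c_I)\le3r_I\}.$$

We have $|O_I|\ge r_I$, and $O_I$ contains the sets $O_{I'}$ of its children. A center $c_I$ is at distance at least $2r_I$ from the foot of its path. By (P3), segments of equal radius therefore have disjoint sets $O_I$.

**LEMMA 4.** (i) $\sum_i\rho_i\log(2+\log\rho_i)\lesssim Z$. (ii) $\sum_Ir_I\lambda_I^{q-1}\lesssim Z$, *where the sum is over all segments.*

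*Proof.* Let $r_I\ge3$, and let $I^\circ$ be the middle child of $I$. Call $I$ *balanced* if $|O_{I^\circ}|\ge|O_I|/216$, and *unbalanced* otherwise. For $v\in O_{I^\circ}$ we have $B(v,r_I/3)\subseteq O_I$. Thus a balanced segment satisfies

$$r_I\le648\sum_{v\in O_{I^\circ}}M_{r_I/3}(v).\tag{3.1}$$

To count unbalanced segments, put $\Phi(I)=r_I\log(|O_I|/r_I)\ge0$. With $I'$ ranging over the children of $I$,

$$\Phi(I)-\sum_{I'}\Phi(I')=r_I\log\frac{|O_I|}{3\big(\prod_{I'}|O_{I'}|\big)^{1/3}}.$$

This is nonnegative by the inequality of arithmetic and geometric means, and it is at least $r_I$ if $I$ is unbalanced. So the unbalanced segments inside a top segment $I$ of radius $3^t$ have total radius at most

$$\Phi(I)\le2r_I\log(t+1)+|O_I|/(t+1)^2.$$

Let $a_t$ be the sum of the radii of all top segments of radius $3^t$, so that $\sum_ta_t\le m$. The unbalanced segments inside them have total radius at most

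$$2a_t\log(t+1)+m/(t+1)^2.\tag{3.2}$$

(i) Let $L$ be a power of 2, and put $a=\sum_{L\le t<2L}a_t$. Inside the top segments counted by $a$, the segments of radii $3,\dots,3^L$ have total radius $La$. By (3.1), (3.2) and (2.3),

$$La\le2a\log 2L+m+648\sum_v\min\{L,\tfrac32\gamma_v\}.$$

The last sum is at most $\frac32L^{1-q}Z$. Hence $a\lesssim L^{-q}Z$ for $L\ge32$. Summing over $L$, and using $a\le m$ for small $L$, gives $\sum_ta_t\log(t+2)\lesssim Z$. This proves (i), since a path of length $\rho\ge3$ has a top segment of radius $\rho/3$.

(ii) We have $\lambda_I\ge1$. Segments of radius 1 therefore contribute at most $m$, and unbalanced segments contribute $\lesssim Z$ by (3.2) and the preceding estimate.

Let $I$ be balanced, $R=r_I/3$ and $v\in O_{I^\circ}$. Put $H_R(v)=\sum_{R'\ge R}M_{R'}(v)$. By (2.3) and (2.4),

$$H_R(v)\le4+\tfrac32\gamma_v(27R)\le6\lambda_I.$$

By (3.1) and disjointness, the balanced segments contribute at most a constant times

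$$\sum_v\sum_RM_R(v)H_R(v)^{q-1}\le\sum_v\int_0^{H_1(v)}y^{q-1}\,dy\lesssim Z.\qquad\blacksquare$$

*Proof (Proposition 2).* We first deliver to $o$ an approximation of $\sum_{v\in A}f_v$, for a given $A\subseteq V$. Divide $[0,1]^p$ into $N^p$ cubes of side $h=1/N$. Every node of $A$ evaluates its function at their centers.

Process the paths in order of increasing length. A node belonging to $P_i$ is a *station* if it lies in $A$ or receives a table of values from a shorter path. If $P_i$ has a station, its tip is also made a station. Each station adds the tables it has received, includes its own if it lies in $A$, and sends the rounded result to the next station toward the tip. The tip sends its result to a nearest node of $T(3\rho_i)$. That node is less than $3\rho_i$ links away, and it is $o$ or belongs to a longer path. We call each of these transmissions a *hop*. Intermediate nodes only relay bits.

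Let hop $e$ have length $l_e$ and carry the sum of $n_e$ functions. If it starts on a path of length $\rho=3^t$, put

$$\alpha_e=\frac{l_e}{\rho\,(t+1)^2}\ \text{ for a hop along the path},\qquad \alpha_e=\frac1{(t+1)^2}\ \text{ for the hop from the tip}.$$

The values are rounded to the nearest multiple of $\alpha_en_ekh$.

Each function visits paths of strictly increasing length, so the numbers $\alpha_e$ on its route sum to at most 4. The accumulated error in the table sent on $e$ is therefore at most $2n_ekh$. Entries at adjacent cubes differ by at most $5n_ekh$, that is, by at most $5/\alpha_e$ rounding units. List the cubes so that consecutive ones are adjacent, and send the first entry followed by the differences. A message of fixed length $\lesssim N^p\log(2/\alpha_e)$ suffices. Node $o$ obtains a piecewise constant function within $3|A|kh$ of $\sum_{v\in A}f_v$.

By Lemma 4(i),

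$$\sum_el_e\log(2/\alpha_e)\lesssim Z+\sum_i\ \sum_{e\text{ along }P_i}l_e\log(\rho_i/l_e).$$

The factor $\log(\rho_i/l_e)$ is at most twice the number of scales $r$ with $l_e\le r\le\rho_i$. Fix $r$. A path of length at least $r$ is the union of the piece $[0,r]$ and its segments of radius $r$. The hops of length at most $r$ along the path that start in one of these pieces have total length at most $3r$.

At most $3\nu(r)$ pieces are initial pieces or contain a station fed by a path of length at least $r$. By (P1), these contribute $\lesssim m$ over all $r$. In any other piece $I$, a station that starts a hop along the path lies in $A$ or is fed by a path of length at most $r/3$. It is then within $4(r/3+r/9+\cdots)=2r$ of $A$, so $d(c_I,A)\le3r$. The cost for $A$ is thus

$$\lesssim N^p\Big(Z+\sum_{I:\ d(c_I,A)\le3r_I}r_I\Big).\tag{3.3}$$

Apply this to each nonempty set $A_j=\{v:2^j\le\gamma_v<2^{j+1}\}$, with $N_j=\lceil3kZ2^{-jq}/\varepsilon\rceil$. The errors sum to at most $\varepsilon\sum_j|A_j|2^{jq}/Z\le\varepsilon$, so $o$ may output the maximum of the total approximation. By (2.2), $N_j\lesssim kZ2^{-jq}/\varepsilon$. Since $pq=1-q$, (3.3) and Lemma 4(ii) bound the total cost by a constant times

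$$\Big(\frac{kZ}\varepsilon\Big)^p\sum_{j\ge0}2^{j(q-1)}\Big(Z+\sum_{I:\ \lambda_I<2^{j+1}}r_I\Big)\lesssim\Big(\frac{kZ}\varepsilon\Big)^p\Big(Z+\sum_Ir_I\lambda_I^{q-1}\Big)\lesssim\Big(\frac k\varepsilon\Big)^pZ^{p+1}.\qquad\blacksquare$$

The lower bound uses inputs whose sum is identically zero. On such an input the protocol must certify that the sum is nowhere large. The next lemma turns this certificate into upper bounds on partial sums.

Fix a correct protocol. The *transcript* on a set of edges lists the bit string sent in each direction on each of them. Write $\partial C$ for the set of edges leaving $C\subseteq V$, and $\mathsf H$ for entropy.

**LEMMA 5.** (i) *For any finitely supported input distribution, the entropy of the transcript on $\partial C$ is at most its expected length.*

(ii) *On inputs with $\sum_vf_v\equiv0$, there are functions $u_C$ on $[0,1]^p$ with the following properties. Each $u_C$ is determined by the transcript on $\partial C$ and is $k|C|$-Lipschitz, and*

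$$u_{\{v\}}\ge f_v,\qquad u_{C\cup C'}\ge u_C+u_{C'}\ \text{ if }C\cap C'=\emptyset,\qquad u_V\le2\varepsilon.$$

*Proof.* (i) Let inputs $f,f'$ produce transcripts $\pi,\pi'$ on $\partial C$. Suppose that on every directed edge one of the two strings is a prefix of the other. Run the protocol with $f$ on $C$ and $f'$ elsewhere. By induction on the steps, nodes in $C$ follow their runs under $f$, and the others follow their runs under $f'$. All nodes halt and all bits are read, so $\pi=\pi'$.

Now attach an infinite random bit string to each directed edge. The events that a given transcript is a prefix of these strings are disjoint. Hence $\sum_\pi2^{-|\pi|}\le1$, which implies (i).

(ii) Say that a node with a given function *accepts* an assignment of strings to its edges if, when its reads are answered from the incoming strings, it reads them entirely, writes exactly the outgoing strings, and halts. For $o$, require also that its output is at most $\varepsilon$.

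Let $u_C(x)$ be the supremum of $\sum_{v\in C}g_v(x)$ over those $(g_v)\in F_k^C$ for which the transcript on $\partial C$ extends to an assignment accepted by all nodes of $C$. The actual input qualifies. A supremum of uniformly bounded $k|C|$-Lipschitz functions is $k|C|$-Lipschitz. Extensions for disjoint sets agree with the actual transcript on the edges between them, so they can be combined. This gives superadditivity.

Finally, suppose all nodes accept an assignment with inputs $g_v$. By induction, the execution on these inputs follows that assignment. Its output is at most $\varepsilon$, so correctness gives $\sum_vg_v\le2\varepsilon$. $\blacksquare$

Let $\ell(v)=d(v,o)$ be the *level* of $v$. Call $(v,t)$ *thin* if every connected set that contains $v$, and in which any two levels differ by less than $t$, lies in $B(v,20t)$. Put $b=3^{20}$.

**LEMMA 6.** *The sum of $M_{81r}(v)$, over all nodes $v$ and scales $r\le m/81$ for which $(v,r)$ or $(v,br)$ is not thin, is $\lesssim m$.*

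*Proof.* Fix $r$, and consider only the $\nu(r)$ paths of length at least $r$. If there are none, the diameter is less than $2r$ and both pairs are thin. Otherwise $o$ is one of their feet. We claim that $(v,t)$ is thin if $t\in\{r,br\}$ and $v$ is farther than $96t$ from every foot.

By (P2) and (P3), $B(v,32t)$ meets exactly one of the paths. For $u\in B(v,31t)$, let $y(u)$ be the position of a nearest node on that path, normalized so that $y(v)=0$. Then $|y(u)-y(u')|$ and $d(u,u')$ differ by at most $2t-2$.

If $(v,t)$ is not thin, some walk in $B(v,20t)$ leads from $v$ to distance $20t$, with all its levels differing by less than $t$. We may assume $y\ge18t$ at its end. Each step changes $y$ by less than $2t$, so every number in $[0,18t]$ is within $t$ of a value of $y$ on the walk.

Choose $u$ on the walk with $|y(u)-9t|\le t$. Go $6t$ steps from $u$ along a shortest path to $o$, reaching $u'$. Then $y(u')\in[0,18t]$, so some $u''$ on the walk has $d(u',u'')\le3t$. This gives $\ell(u'')\le\ell(u)-3t$, a contradiction. The claim follows.

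Each node to be counted is therefore within $r$ of $T(r)\cap B(x,97br)$ for some foot $x$. By (P3), the earliest path meeting this ball does so within a subpath of length at most $194br$, and every later path does so within its first $194br$ steps. Over all feet, at most $2\nu(r)$ such subpaths arise. The nodes to be counted are thus covered by $388b\,\nu(r)$ sets of diameter at most $3r$. Apply (2.5) and (P1). $\blacksquare$

The last lemma will show that a small error in the envelopes cannot conceal signals at many scales.

**LEMMA 7.** *Consider a finite forest of nonempty subsets of $V$, in which the roots are disjoint and the children of each set are disjoint subsets of it. Let $e$ be a real function on the forest with*

$$\sum_C\Big|e(C)-\sum_{C'\text{ child of }C}e(C')\Big|\le\delta.$$

*Let $\mathcal C$ be a family of nonroot members, with numbers $\eta_C>0$ such that $\sum_{C\in\mathcal C:\,v\in C}\eta_C^2\le1$ for every $v$. Suppose each $C\in\mathcal C$ and its parent $C^+$ satisfy*

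$$\Big|\frac{e(C)}{|C|}-\frac{e(C^+)}{|C^+|}\Big|>\frac{\eta_C}8.\tag{3.4}$$

*Then $\sum_{C\in\mathcal C}|C|\eta_C^2\le513\,\delta$.*

*Proof.* The value $e(C)$ is the sum, over $C$ and its descendants, of the differences appearing in the hypothesis. Splitting these differences into positive and negative parts writes $e=e_1-e_2$. Each $C\in\mathcal C$ satisfies (3.4) for $e_1$ or $e_2$, with $\eta_C/16$ on the right. It suffices to prove the bound with this weaker threshold when all the differences are nonnegative.

Put $y_C=\min\{1,e(C)/|C|\}$ and $\psi(y)=2y-y^2$. Treat the part of $C$ not covered by children as one more child, with $y=0$. Then $\sum_{C'}|C'|(y_{C'}-y_C)\le0$. Expanding $\psi$ about $y_C$, where $\psi'\ge0$, gives

$$\sum_{C'}|C'|(y_{C'}-y_C)^2\le|C|\psi(y_C)-\sum_{C'}|C'|\psi(y_{C'}).$$

Summed over the forest, the right side telescopes to at most $2\delta$. The members of $\mathcal C$ with $|y_C-y_{C^+}|>\eta_C/16$ therefore contribute at most $512\delta$. Every other member lies in a set $C''$ of the forest with $e(C'')\ge|C''|$. The maximal such sets contain at most $\delta$ nodes in all, so these members contribute at most $\delta$. $\blacksquare$

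*Proof (Proposition 3).* We write $\operatorname{av}$ for an average. For a cube $Q$ with side $h$ and center $x_Q$, let

$$\phi_Q(x)=\min\{1,\max\{0,\,2-6\|x-x_Q\|_\infty/h\}\}.$$

Let $L_Qg$ be the average of $g$ over $\{\phi_Q=1\}$ minus its average over $Q\cap\{\phi_Q=0\}$. Then $\phi_Q$ is $6/h$-Lipschitz, and

$$L_Q\phi_Q=1,\qquad|L_Qg|\le3^p\operatorname{av}_Q|g|,\qquad|L_Qg|\le h\operatorname{Lip}(g).\tag{3.5}$$

We use Fano's inequality in the following form. If independent uniform signs can be guessed from some data with error probabilities $P_i$, then the data carry at least $\sum_i(1-h_2(P_i))$ bits of information about them. Here $h_2$ is the binary entropy function, which is concave, and $h_2(0.1)<1/2$.

The proof has five steps:

1. We dispose of the case $Z\lesssim m$.
2. We select balls of many radii in the network.
3. We hide independent signs in the functions held in these balls.
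4. We recover the signs belonging to radius $r$ from the messages that cross every $r$th level.
5. We add up the information over all radii.

**1.** Let $N=\lfloor3^{-p}mk/(360\varepsilon)\rfloor$, which is positive by (2.2), and divide $[0,1]^p$ into cubes of side $h=1/N$. Form $\lfloor m/2\rfloor$ disjoint pairs $(v,v')$ of nodes. With independent uniform signs $\xi_{v,Q}$, set

$$f_v=-f_{v'}=\frac{kh}6\sum_Q\xi_{v,Q}\phi_Q.$$

An unpaired node gets zero. Guess $\xi_{v,Q}$ by the sign of $L_Qu_{\{v\}}$. The nonnegative functions $u_{\{v\}}-f_v$ sum to at most $2\varepsilon$. By (3.5), at most $12\cdot3^p\varepsilon/(kh)\le m/30$ guesses fail for each $Q$. This is at most a tenth of them.

The entropies of the transcripts on the sets $\partial\{v\}$ thus sum to at least $\frac12\lfloor m/2\rfloor N^p$. By Lemma 5(i), the cost is $\gtrsim m(mk/\varepsilon)^p$. We may therefore assume that $Z/m$ exceeds a sufficiently large constant.

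**2.** Let $r$ be a scale with $R=81r\le m$. Call $(v,r)$ *good* if

* (a) $r\ge81$ and $|B(v,R)|\le3^{11}|B(v,r/81)|$;
* (b) $\gamma_v(bR)\ge\gamma_v/9$, which implies $bR<m$;
* (c) $|B(v,br/81)|\ge3^9|B(v,R)|$;
* (d) $(v,r)$ and $(v,br)$ are thin.

Fix $v$. We use (2.3) to bound the part of $\sum_RM_R(v)$ lost to each condition. Scales $R<3^8$ contribute at most 8. Any other failure of (a) means $M_R<M_{R/3^8}/27$, so these failures contribute at most $\gamma_v/18$.

If $R^*$ is the least scale at which (b) fails, the scales from $R^*$ to $bR^*$ contribute at most 21, and the larger ones at most $\gamma_v/6$. If (b) holds and (c) fails, then $M_R<M_{bR/3^8}/27$, for a total of at most $\gamma_v/18$.

Thus the scales satisfying (a)–(c) contribute at least $\frac29\gamma_v-30$. Lemma 6 handles (d). Since $\gamma_v^{q-1}\le1$ and $Z/m$ is large,

$$\sum_{(v,r)\text{ good}}\gamma_v^{q-1}M_{81r}(v)\ge Z/9.\tag{3.6}$$

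Let $g\ge3(p+1)$ be an integer and $\kappa>0$ a real number. Both are chosen in Step 4, and until then implied constants do not depend on them. By the pigeonhole principle, there are scales $r_0<b$ and $\Lambda_0<3^g$ with the following property. If

$$r_s=r_0b^s,\qquad\Lambda_n=\Lambda_03^{gn}\qquad(s,n\ge0),$$

then at least a fraction $1/(20g)$ of the sum (3.6) comes from pairs $(v,r_s)$ with $\gamma_v\in[\Lambda_n,3\Lambda_n)$ for some $n$.

For each $n$ and $s$, choose among the nodes of these good pairs a maximal set with mutual distances greater than $40r_s$. Each chosen node $w$ defines a *patch* $J$ of *class* $n$, with scale $r_J=r_s$ and support $B_J=B(w,20r_s)$. Patches of the same class and scale have disjoint supports. Applying (2.5) to the balls $B(w,40r_s)$ gives

$$\sum_n\Lambda_n^{q-1}\sum_{J\text{ of class }n}r_J\gtrsim Z/g.\tag{3.7}$$

Define $\eta_J>0$ by $\eta_J^2=r_J/(\Lambda_n|B(w,81r_J)|)$. For every node $v$ and class $n$,

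$$\sum_{J\text{ of class }n:\ v\in B_J}\eta_J^2\le1.\tag{3.8}$$

Indeed, let $w_0$ be the center of the smallest patch in the sum. Every patch $J$ in the sum has its center within $40r_J$ of $w_0$, so $\eta_J^2\le M_{27r_J}(w_0)/(27\Lambda_n)$. There is at most one such patch per scale. Now use (2.3) and $\gamma_{w_0}<3\Lambda_n$.

**3.** Partition the nodes into the sets

$$V_0=\{v:\gamma_v<\Lambda_1/9\},\qquad V_n=\{v:\Lambda_n/9\le\gamma_v<\Lambda_{n+1}/9\}\quad(n\ge1),$$

and let $V_{>n}=\bigcup_{n'>n}V_{n'}$. The center of a patch of class $n$ lies in $V_n$. If $v\in V_{>n}$, then $\Lambda_n\le9\cdot3^{-g}\gamma_v$. Summing a geometric series for each $v$ gives

$$\sum_n\Lambda_n^q|V_{>n}|\lesssim3^{-gq}Z.\tag{3.9}$$

If class $n$ has no patches, the nodes of $V_n$ get the zero function. For the other classes put

$$\beta=\kappa kZ/\varepsilon,\qquad N_n=\lfloor\beta\Lambda_n^{-q}\rfloor,\qquad\omega_n=k/(252N_n).$$

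Taking $c_p\le\kappa$ in (2.2) ensures $N_n\ge1$. Let $\mathcal Q_n$ be the partition of $[0,1]^p$ into $N_n^p$ equal cubes. Draw an independent uniform sign $\xi_{J,Q}$ for each patch $J$ of class $n$ and each $Q\in\mathcal Q_n$, and give this sign the *weight* $r_J$. By (3.7), the total weight $W$ satisfies

$$W\gtrsim\beta^pZ/g.\tag{3.10}$$

Fix $S$ with $r_S\ge m$. For each $n$ and $Q\in\mathcal Q_n$, define functions $X_S,\dots,X_0$ on $V$, whose dependence on $n$ and $Q$ we suppress. Start with $X_S=0$. If $v$ lies in the support of a patch $J$ of class $n$ and scale $r_s$, and $|X_{s+1}(v)|\le20$, put

$$X_s(v)=X_{s+1}(v)+\eta_J\xi_{J,Q}.$$

Otherwise put $X_s(v)=X_{s+1}(v)$.

Each sign is multiplied by a function of the signs at larger scales, so the contributions of distinct patches are orthogonal. By (3.8), $|X_s(v)|\le21$ and $\mathbb E X_s(v)^2\le1$. Since $\eta_J^2|B_J|\le r_J/\Lambda_n$, every nonempty $A\subseteq V$ satisfies

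$$\mathbb E\big(\operatorname{av}_A(X_0-X_s)\big)^2\le\sum_{\substack{J\text{ of class }n\\ r_J<r_s}}\frac{\eta_J^2|A\cap B_J|^2}{|A|^2}\le\frac{2r_s}{b\Lambda_n|A|}.\tag{3.11}$$

Let $Y_Q=X_0-\operatorname{av}_{V_n}X_0$, so that $|Y_Q|\le42$ on $V$. The input is

$$f_v=\omega_n\sum_{Q\in\mathcal Q_n}Y_Q(v)\,\phi_Q\qquad(v\in V_n).$$

These functions lie in $F_k$ and sum to zero, so Lemma 5(ii) applies.

**4.** Let $E_j$ be the set of edges between levels $j-1$ and $j$. Let $\Pi^{s,a}$ be the transcript on all $E_j$ with $j\equiv a\pmod{r_s}$. Choose $\theta$ uniformly modulo $r_S$, independently of the signs.

For $0\le s\le S$, an *$s$-cell* is a connected component of the graph obtained by deleting the $E_j$ with $j\equiv\theta\pmod{r_s}$. The $(-1)$-cells are the singletons. The cells form a forest, in which equal sets with different $s$ count as different members. The *class* of a cell is the least $n$ for which it meets $V_n$.

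Let $J$ be a patch of class $n$, center $w$ and scale $r=r_s$. Let $C$ be the $s$-cell containing $w$, and $C^+$ its parent. By (d), $C\subseteq B_J$ and $C^+\subseteq B(w,20br)$. By (b) and (2.4), every $v\in C^+$ has $\gamma_v\ge\Lambda_n/9$. Both cells therefore have class $n$.

Call $J$ *padded* if $C\supseteq B(w,r/81)$ and $C^+\supseteq B(w,br/81)$. A ball of radius $t$ is connected and contains edges of at most $2t$ sets $E_j$. Hence padding fails with probability at most $4/81$. For a padded patch, (a) and (c) give

$$|C|\eta_J^2\ge3^{-11}r/\Lambda_n,\qquad|C^+|\eta_J^2\ge3^9r/\Lambda_n.\tag{3.12}$$

For $Q\in\mathcal Q_n$ and any cell $A$, define the error

$$e(A)=\omega_n^{-1}L_Qu_A-\sum_{v\in A}Y_Q(v).$$

We guess $\xi_{J,Q}$ by the sign of

$$\frac{L_Qu_C}{\omega_n|C|}-\frac{L_Qu_{C^+}}{\omega_n|C^+|}-\operatorname{av}_CX_{s+1}+\operatorname{av}_{C^+}X_{s+1}.$$

This number is determined by $\theta$, the transcript $\Pi^{s,\theta}$, and the signs at larger scales. It equals

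$$\alpha\eta_J\xi_{J,Q}+\operatorname{av}_C(X_0-X_s)-\operatorname{av}_{C^+}(X_0-X_{s+1})+\Big(\frac{e(C)}{|C|}-\frac{e(C^+)}{|C^+|}\Big),\tag{3.13}$$

where $\alpha$ is the fraction of nodes of $C$ with $|X_{s+1}|\le20$.

Condition on a value of $\theta$ for which $J$ is padded. We have $\mathbb E(1-\alpha)\le1/400$, so $\alpha<1/2$ with probability at most $1/200$. By (3.11) and (3.12), each of the two averages in (3.13) has second moment at most $2\cdot3^{-9}\eta_J^2$. Each therefore exceeds $\eta_J/8$ in absolute value with probability at most $128\cdot3^{-9}$.

Call the sign *spoiled* if $J$ is padded and the last term of (3.13) exceeds $\eta_J/8$ in absolute value. Since $4/81+1/200+256\cdot3^{-9}<0.07$,

$$\Pr(\text{the guess of }\xi_{J,Q}\text{ is wrong})\le0.07+\Pr(\xi_{J,Q}\text{ is spoiled}).\tag{3.14}$$

We now bound the weight of the spoiled signs, for every outcome. For a cell $A$, let $\tau_A=u_A-\sum_{A'}u_{A'}$, summed over its children. For a $(-1)$-cell, let $\tau_{\{v\}}=u_{\{v\}}-f_v$. Let $\tau^{(n)}$ be the sum of the $\tau_A$ over cells of class $n$. By Lemma 5(ii) and telescoping,

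$$\tau_A\ge0,\qquad\sum_n\tau^{(n)}\le2\varepsilon.\tag{3.15}$$

Fix $n$ and $Q\in\mathcal Q_n$, and consider the forest of cells of class $n$. For a cell $A$ in it,

$$e(A)-\sum_{\substack{A'\text{ child}\\ \text{of class }n}}e(A')=\omega_n^{-1}L_Q\tau_A+\sum_{\substack{A'\text{ child}\\ \text{of class}>n}}e(A').$$

As $A$ varies, the children on the right are disjoint subsets of $V_{>n}$. Their envelopes are $k|A'|$-Lipschitz, so (3.5) gives $|e(A')|\le(252+42)|A'|$. Lemma 7 therefore applies with

$$\delta_Q=3^p\omega_n^{-1}\operatorname{av}_Q\tau^{(n)}+294|V_{>n}|.$$

Take for $\mathcal C$ the cells $C$ of the patches whose sign at $Q$ is spoiled, with $\eta_C=\eta_J$. These cells are distinct, and (3.8) gives the required bound on the $\eta_C$. By Lemma 7 and (3.12), these signs have total weight $\lesssim\Lambda_n\delta_Q$.

Now $\Lambda_nN_n^{p+1}\le\beta^{p+1}$ and $\Lambda_nN_n^p\le\beta^p\Lambda_n^q$. Summing over $Q$ and $n$, and using (3.15) and (3.9), the spoiled weight is

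$$\lesssim\frac{\beta^{p+1}}k\sum_n\int\tau^{(n)}+\beta^p\sum_n\Lambda_n^q|V_{>n}|\lesssim\beta^pZ\,(\kappa+3^{-gq}).$$

Compare this with (3.10). Choosing first $g$ large and then $\kappa$ small, in terms of $p$ only, makes the spoiled weight at most $0.03\,W$. By (3.14), the weighted average of the error probabilities is at most $0.1$.

**5.** Let $\xi_s$ be the collection of all signs at scale $r_s$. Define

$$\Psi_s=\sum_{a\bmod r_s}\mathsf H(\Pi^{s,a}\mid\xi_{\ge s}).$$

The sets $E_j$ are disjoint cuts. By subadditivity of entropy and Lemma 5(i), $\Psi_S$ is at most the expected cost of the protocol.

Each residue class modulo $r_s$ is a union of $b$ classes modulo $r_{s+1}$. Subadditivity therefore also gives

$$\Psi_{s+1}\ge\sum_{a\bmod r_s}\mathsf H(\Pi^{s,a}\mid\xi_{>s})=\Psi_s+r_s\,\mathsf I(\xi_s;\Pi^{s,\theta}\mid\xi_{>s},\theta),$$

where $\mathsf I$ is mutual information. Sum over $s$, and apply Fano's inequality to the guesses of Step 4, whose error probabilities we denote by $P_{J,Q}$. The expected cost is at least

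$$\sum_{J,Q}r_J\big(1-h_2(P_{J,Q})\big)\ge W/2\gtrsim(k/\varepsilon)^pZ^{p+1}.\qquad\blacksquare$$

Since $\Delta_G\le\Delta_G^{\rm nonadaptive}$, Theorem 1 is proved. We record what it gives on some familiar networks.

**COROLLARY 8.** *Under (2.2), the ratio of $\Delta_G(\varepsilon,k)$ to $m(mk/\varepsilon)^p$ has the following order.*

| Network | Order of the ratio |
|---|---|
| star or complete graph | $1$ |
| path or ring | $\log m$ |
| $w\times l$ grid, $w\le l$ | $1+w^{-1}\log(l/w)$ |
| star with a path of $l$ nodes attached, $1\le l\le m/2$ | $1+(l/m)^{p+1}\log l$ |

*Proof.* The ratio has order $(Z/m)^{p+1}$. In the first row, $\gamma_v\asymp1$. In a $w\times l$ grid,

$$|B(v,r)|\asymp\min\{r+1,w\}\min\{r+1,l\},$$

so $\gamma_v\asymp1+w^{-1}\log(l/w)$ for all $v$. The path is the case $w=1$, and the ring has the same growth. In the last row, $\gamma_v\asymp1$ on the star. On the attached path $\gamma_v\lesssim\log 2l$, and this order is attained on its outer half. Hence $Z\asymp m+l(\log 2l)^q$. $\blacksquare$

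The last example shows that the efficiency of a network depends on the dimension of the problem. If $l\asymp m/(\log m)^{1/3}$, the ratio is unbounded for $p=1$ and bounded for each $p\ge2$.

## 4. CONCLUSION

In the range (2.2), we have determined the deterministic bit complexity of maximizing a sum of Lipschitz functions on every connected network, up to a factor depending only on the dimension. The order $m(mk/\varepsilon)^p$ of the coordinated model persists on a family of networks exactly when the average of $\gamma_v^{1/(p+1)}$ is bounded. In all cases, an optimal order is achieved by sampling $f_v$ on a fixed grid of spacing proportional to $\gamma_v^{1/(p+1)}$ and forwarding rounded partial sums.

The lower bound concerns the expected cost under a distribution that does not depend on the protocol. It therefore also holds for randomized protocols that never err. It does not address protocols that may err with some probability. We have also assumed that all links cost the same and that every node holds a function with the same Lipschitz bound. Networks with unequal link costs, or with many nodes that only relay messages, are not covered.
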